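\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Short proofs for the metric spatial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a simplified proof of Virta's theorem on the range and the extreme values of the metric spatial depth. The depth is written as twice the mean of a ratio that locates one side of a random triangle within the interval allowed by the triangle inequality. Both bounds and both equality cases can be read off this ratio. The same ratio replaces the two longest arguments of the original paper: vanishing at infinity follows from one pointwise bound, and the depth $\pi^2/6 - 1$ under the uniform distribution on the circle from one elementary integral. No assumptions are added. We also show that the upper bound $2$ is never attained in a separable space.
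\end{abstract}

\textbf{Keywords}: Comparison angle, Object data, Statistical depth, Triangle inequality

\section{Introduction}\label{sec:intro}

This note aims to simplify the theory of the \textit{metric spatial depth} of \cite{virta2023}, a number $D(\mu; P_X)$ that describes how central a point $\mu$ of a metric space $(\mathcal{X}, d)$ is for a distribution $P_X$. Since only distances enter its definition, it can be used for directions, matrices, trees and other data without a linear structure.

Several Euclidean depths have been carried over to metric spaces, see \cite{geenens2023} for the lens depth, \cite{dai2023} for the half-space depth and \cite{zamani2026} for the Oja depth. Virta's construction does this for the spatial depth \citep{chaudhuri1996, vardi2000}. The main theorem about it, Theorem 3 in \cite{virta2023}, states that $0 \leq D(\mu; P_X) \leq 2$ and describes both end points through equality in the triangle inequality. It is accompanied by a limiting version (Theorem 4 there) and by an exact evaluation on the circle (Theorem 7 there), the latter having the most demanding proof in that paper.

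The original proofs of these three results are the only ones we know of. For instance, \cite{zamani2026} recall the first two and refer to the original for the details. Our numbering and comparisons refer to the preprint of June 2023. We have not compared with the proofs in the journal version \citep{virta2026}.

The idea is as follows. If two sides of a triangle have lengths $a, b > 0$, then the square of the third side $c$ lies between $(a - b)^2$ and $(a + b)^2$, and its relative position in this interval is
\begin{align*}
    T = \frac{c^2 - (a - b)^2}{(a + b)^2 - (a - b)^2}.
\end{align*}
For the triangle formed by $\mu$ and two independent observations, the depth is $2 \mathrm{E}(T)$. The ratio itself is classical. By the half-angle formula of plane trigonometry it equals $\sin^2(\theta/2)$, where $\theta$ is the angle opposite to $c$ in a Euclidean triangle with these sides, that is, Alexandrov's comparison angle \citep{burago2001}. What we add is its use for the depth:
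\begin{itemize}
    \item We obtain all parts of the main theorem from this one formula (Section~\ref{subsec:range}). The original proof is already short and rests on the same triangle inequalities, so the gain here is modest: two separately manipulated inequalities, a preliminary finiteness theorem and the tracing of the equality cases through its proof become a single step.
    \item We prove vanishing at infinity in two sentences, with no estimates in probability (Section~\ref{subsec:infinity}).
    \item We evaluate the depth on the circle directly, with no discretization, harmonic number identities or weak convergence (Section~\ref{sec:circle}). This is where the simplification is largest.
\end{itemize}
The proofs are collected in Appendix~\ref{sec:proofs} and use no result from \cite{virta2023}.

\section{Metric spatial depth}\label{sec:depth}

As in \cite{virta2023}, take a Borel probability distribution $P_X$ on a complete separable metric space $(\mathcal{X}, d)$. For $\mu \in \mathcal{X}$ and independent $X_1, X_2 \sim P_X$, we abbreviate the three random distances as
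\begin{align*}
    a := d(X_1, \mu), \qquad b := d(X_2, \mu), \qquad c := d(X_1, X_2).
\end{align*}
The metric spatial depth is defined by
\begin{align*}
    D(\mu; P_X) := 1 - \frac{1}{2} \mathrm{E}(h), \qquad
    h := \begin{cases}
        (a^2 + b^2 - c^2)/(ab) & \mbox{if } ab > 0, \\
        0 & \mbox{if } ab = 0.
    \end{cases}
\end{align*}
Put $T := 1/2 - h/4$. Since $(a + b)^2 - (a - b)^2 = 4ab$, the definition reads
\begin{align}\label{eq:ratio}
    D(\mu; P_X) = 2 \mathrm{E}(T), \qquad
    T = \begin{cases}
        \dfrac{c^2 - (a - b)^2}{(a + b)^2 - (a - b)^2} & \mbox{if } ab > 0, \\[2ex]
        1/2 & \mbox{if } ab = 0.
    \end{cases}
\end{align}

\subsection{Range of $D(\mu; P_X)$}\label{subsec:range}

Write $L[x_1, x_2, x_3]$ for the event $d(x_1, x_3) = d(x_1, x_2) + d(x_2, x_3)$, in which $x_2$ lies between $x_1$ and $x_3$. We can now state the main theorem.

\begin{theorem}[Virta, 2023, Theorem 3]\label{theo:range}
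For every $\mu$ and $P_X$, the depth is well defined and $0 \leq D(\mu; P_X) \leq 2$. Moreover,
\begin{enumerate}
    \item[(i)] $D(\mu; P_X) = 0$ if and only if
    \begin{align*}
        P_X(\{\mu\}) = 0 \quad \mbox{and} \quad P(L[X_1, X_2, \mu] \cup L[X_2, X_1, \mu]) = 1.
    \end{align*}
    \item[(ii)] $D(\mu; P_X) = 2$ if and only if
    \begin{align*}
        P_X(\{\mu\}) = 0 \quad \mbox{and} \quad P(L[X_1, \mu, X_2]) = 1.
    \end{align*}
\end{enumerate}
\end{theorem}

In terms of \eqref{eq:ratio}, the two extreme cases are those where $T$ sits almost surely at one end of $[0, 1]$. The condition $P_X(\{\mu\}) = 0$ appears because an observation equal to $\mu$ puts $T$ at the midpoint.

The proof uses the triangle inequality as its only geometric input, and the theorem gives that inequality back. Indeed, let $P_X$ put mass $1/2$ on each of two distinct points $x, y \neq \mu$. By \eqref{eq:ratio},
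\begin{align*}
    D(\mu; P_X) = \frac{d^2(x, y) - \{ d(x, \mu) - d(y, \mu) \}^2}{4 d(x, \mu) d(y, \mu)},
\end{align*}
so that $D(\mu; P_X) \geq 0$ says precisely that $d(x, y) \geq |d(x, \mu) - d(y, \mu)|$.

Under the standing assumptions on $\mathcal{X}$, slightly more is true at the upper end.

\begin{corollary}\label{cor:strict}
In a separable space, $D(\mu; P_X) < 2$ for every $\mu$ and $P_X$.
\end{corollary}

No smaller constant works for all spaces. In a star graph with $n$ unit edges and $P_X$ uniform on the leaves, the center has $T = \mathbb{I}(X_1 \neq X_2)$ and hence depth $2 - 2/n$. This is a variant of the star example in \citet[Section 3.2]{virta2023}. In the same section the value $2$ is reached under the British rail metric. There is no conflict with Corollary~\ref{cor:strict}, since that metric is not separable. Our proof of Theorem~\ref{theo:range} needs only that $a, b, c$ are random variables, so it covers such examples as well.

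\subsection{Behavior of $D(\mu; P_X)$ at infinity}\label{subsec:infinity}

The next result shows that points escaping from the data lose all of their depth, without any moment condition on $P_X$.

\begin{theorem}[Virta, 2023, Theorem 4]\label{theo:infinity}
If $d(\mu_n, x) \rightarrow \infty$ for every $x \in \mathcal{X}$, then $D(\mu_n; P_X) \rightarrow 0$.
\end{theorem}

The original argument develops rules for sequences of random variables that diverge in probability, and then treats four components of $h$ separately. In \eqref{eq:ratio}, the numerator is at most $c^2$, which does not depend on $\mu$, while the denominator tends to infinity. The convergence therefore holds for every outcome.

\section{Uniform distribution on the unit circle}\label{sec:circle}

The ratio $T$ is also well suited to exact calculation. Let $\mathbb{S}^1$ be the unit circle with the arc length distance.

\begin{theorem}[Virta, 2023, Theorem 7]\label{theo:circle}
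If $P_X$ is uniform on $\mathbb{S}^1$, then $D(\mu; P_X) = \pi^2/6 - 1$ for every $\mu \in \mathbb{S}^1$.
\end{theorem}

\cite{virta2023} first finds the depth for $2k$ equally spaced points, using a division into four cases and a harmonic number identity of \cite{spiess1990}. The limit is then taken with the help of characteristic functions and a theorem on the continuity of the depth under weak convergence. We can integrate directly because the numerator of $T$ factorizes. The only ingredient that we keep from the earlier calculation is Euler's sum $\sum_{k \geq 1} k^{-2} = \pi^2/6$.

\section{Discussion}

The three proofs use three features of the same numerator $c^2 - (a - b)^2$: it lies between $0$ and $4ab$, it is at most $c^2$, and on the circle it is piecewise a product of a function of $a$ and a function of $b$. The first two hold in every metric space. The third depends on the fact that, on a circle, $a$ and $b$ leave at most two possible values for $c$. On higher-dimensional spheres $c$ ranges over an interval, and it would be interesting to know whether the depth under the uniform distribution has an equally simple form there.

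\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{theo:range}]
As $|a - b| \leq c \leq a + b$, formula \eqref{eq:ratio} shows that $0 \leq T \leq 1$, with
\begin{align*}
    \{ T = 0 \} = \{ ab > 0, \ c = |a - b| \}, \qquad \{ T = 1 \} = \{ ab > 0, \ c = a + b \}.
\end{align*}
Hence $D(\mu; P_X) = 2 \mathrm{E}(T)$ lies in $[0, 2]$, and it equals $0$ (respectively, $2$) exactly when the first (respectively, second) of these events has probability one. These are the stated conditions, since $ab > 0$ almost surely means $P_X(\{\mu\}) = 0$, and since $\{ c = |a - b| \} = L[X_1, X_2, \mu] \cup L[X_2, X_1, \mu]$ and $\{ c = a + b \} = L[X_1, \mu, X_2]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strict}]
By Theorem~\ref{theo:range}(ii), we may assume that $P_X(\{\mu\}) = 0$. The open balls with center $x \neq \mu$ and radius $d(x, \mu)/2$ cover $\mathcal{X} \setminus \{\mu\}$. By separability countably many of them suffice, so one of them, of radius $r$ say, has positive mass. With positive probability both $X_1$ and $X_2$ fall in this ball, and then $c < 2r < a + b$. Thus $P(L[X_1, \mu, X_2]) < 1$, and Theorem~\ref{theo:range}(ii) gives the claim.
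\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:infinity}]
Writing $a_n, b_n, T_n$ for $a, b, T$ at $\mu = \mu_n$, we have $a_n, b_n \rightarrow \infty$ for every outcome, so that, by \eqref{eq:ratio}, eventually $T_n \leq c^2/(4 a_n b_n) \rightarrow 0$. Since $0 \leq T_n \leq 1$, bounded convergence gives $D(\mu_n; P_X) = 2 \mathrm{E}(T_n) \rightarrow 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:circle}]
Dividing the metric by $\pi$ leaves $T$ unchanged. After this, $a$ and $b$ are independent and uniform on $(0, 1)$. Independently of $(a, b)$, the points $X_1, X_2$ lie on the same side of the diameter through $\mu$ with probability $1/2$, and then $c = |a - b|$ and $T = 0$. If they lie on opposite sides, then $c = \min\{ a + b, 2 - a - b \}$. Since $(2 - a - b)^2 - (a - b)^2 = 4(1 - a)(1 - b)$, in this case
\begin{align*}
    T = 1 \quad \mbox{for } b \leq 1 - a, \qquad T = \frac{(1 - a)(1 - b)}{ab} \quad \mbox{for } b > 1 - a.
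\end{align*}
The probability $1/2$ cancels the factor $2$ in \eqref{eq:ratio}, and therefore
\begin{align*}
    D(\mu; P_X) &= \int_0^1 \left\{ 1 - a + \frac{1 - a}{a} \int_{1 - a}^1 \left( \frac{1}{b} - 1 \right) \mathrm{d}b \right\} \mathrm{d}a \\
    &= \int_0^1 (1 - a) \, \frac{-\log(1 - a)}{a} \, \mathrm{d}a.
\end{align*}
The series $-\log(1 - a)/a = \sum_{k \geq 1} a^{k - 1}/k$ has non-negative terms, so we may integrate term by term to obtain
\begin{equation*}
    D(\mu; P_X) = \sum_{k = 1}^\infty \left\{ \frac{1}{k^2} - \frac{1}{k(k + 1)} \right\} = \frac{\pi^2}{6} - 1. \qedhere
\end{equation*}
\end{proof}

\end{document}
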